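\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of the Weak Data Informativity Criterion\\ for Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-free input--state data are weakly informative for controllability if some controllable linear system explains them. Zhang, Xu, Feng, Huang, and You characterized such data by a transfer-function condition and a rank condition, which they deduced from the structural controllability theorem of Corfmat and Morse. This paper proves their characterization, with no extra assumption, by a short induction. We append artificial samples one at a time, preserving a rank inequality, until only one system fits the data. The inequality is then the Hautus test for that system. The proof uses only the Kalman and Hautus tests, elementary rank identities, and the fact that a nonzero polynomial has finitely many roots. It also gives a form of the criterion that involves neither a pseudoinverse nor a transfer function.
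\end{abstract}

\section{Introduction}

A short or poorly exciting experiment is explained by infinitely many linear systems. The informativity framework of van Waarde et al.~\cite{informativity} asks whether all of these systems share a given property. Zhang et al.~\cite{source} recently studied whether at least one of them has the property, and called the data \emph{weakly informative} in that case. When weak informativity fails, the data certify that the true system lacks the property.

The central result on this notion is \cite[Theorem~1]{source}, which characterizes weak informativity for controllability for noise-free data without priors. Its proof parameterizes the data-consistent systems by a free matrix and invokes \cite[Theorem~1]{CMstructural}, a structural controllability theorem for systems with several parameter blocks, stated through a transfer graph and a family of rank tests. The reduction is brief. The substantial step, which is the existence of a controllable system, is left entirely to the cited theorem.

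Can that system be constructed directly from the data? We show that it can, by inventing the missing samples. The contributions are as follows.

\begin{enumerate}
\item \textbf{A direct proof.} We prove \cite[Theorem~1]{source} in full by induction on the rank deficiency $d$ of the state--input data matrix. Each step appends one sample, whose successor state only has to avoid finitely many linear equations. No structural controllability theory, state-space decomposition, canonical form, pole placement, or perturbation argument is needed.

\item \textbf{A simpler form of the criterion.} Let $X_p$ and $X_f$ collect the current and next states, and let $n$ be the state dimension. Consistent noise-free data are weakly informative for controllability if and only if $\rank(\lambda X_p-X_f)\ge n-d$ for all $\lambda\in\mathbb C$, with strict inequality for some $\lambda$ when $d>0$. This is the statement that the induction preserves.
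\end{enumerate}

As a complement, we apply the criterion to priors of the form $[A,B]S_r=Q$, and we give a self-contained proof of the result on strong informativity for controllability under single-affine priors \cite[Theorem~4]{source}. The latter proof is a shortening of the original argument, not a new method.

The closest earlier work concerns making a two-channel system controllable from one channel by output feedback. This problem was solved by Corfmat and Morse~\cite{CMchannels}, and Potter, Anderson, and Morse~\cite{PAM} gave a derivation from elementary systems concepts. (We have seen only the abstract of \cite{PAM}, so we make no line-by-line comparison with it.) Their setting is more general, since the feedback may act only in prescribed directions. Our proof exploits the fact that the successor of an unexplored state--input pair is completely free. Related completion problems for matrix pairs and pencils are studied in \cite{CabralSilva,Loiseau}.

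Several ingredients are borrowed. The pencil $\lambda X_p-X_f$ and its factorization \eqref{eq:factor} come from \cite{informativity}. Avoiding finitely many bad frequencies by a generic choice is a standard device. Defining a linear map one vector at a time recalls Hautus's proof of Heymann's lemma~\cite{Hautus77}. Raising the rank of the data by one at each step is the principle of online experiment design~\cite{online,Shakouri}. There the plant supplies the successor state, whereas here we choose it.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:weak} contains the whole proof of the main theorem. Section~\ref{sec:priors} treats priors, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notations.} We write $M^\dagger$ for the Moore--Penrose pseudoinverse, $M^*$ for the conjugate transpose, $\im M$ for the column space, and $\sigma(M)$ for the spectrum. As in \cite{source}, $M^\perp=I-MM^\dagger$ and $M_\perp=I-M^\dagger M$. Ranks, kernels, and images are taken over $\mathbb C$ whenever $\lambda\in\mathbb C$ is involved.

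\section{Problem formulation}\label{sec:problem}

\subsection{Systems and data}

We consider real systems $x(t+1)=Ax(t)+Bu(t)$ with $n$ states and $m$ inputs. A \emph{sample} is a triple $(x,u,y)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, in which $y$ is the successor of the state $x$ under the input $u$. A dataset $\mathcal D$ consists of $T$ samples, stored as the columns of
\[
X_p\in\mathbb R^{n\times T},\qquad U_p\in\mathbb R^{m\times T},\qquad X_f\in\mathbb R^{n\times T}.
\]
The samples may come from one trajectory or from several. Put
\[
Z_p:=\begin{bmatrix}X_p\\U_p\end{bmatrix},\qquad
\Sigma_{\mathcal D}:=\{(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}\mid [A,B]Z_p=X_f\}.
\]
The data are \emph{consistent} if $\Sigma_{\mathcal D}\ne\emptyset$.

\subsection{Informativity for controllability}

By the Kalman test, $(A,B)$ is controllable if and only if $\rank[B,AB,\dots,A^{n-1}B]=n$. By the Hautus (PBH) test~\cite{Hautus69}, this is equivalent to $\rank[\lambda I-A,\,-B]=n$ for all $\lambda\in\mathbb C$. These are the only results from control theory that our proofs use.

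\begin{definition}[\cite{informativity,source}]
Consistent data are \emph{weakly informative} for controllability if some pair in $\Sigma_{\mathcal D}$ is controllable, and \emph{strongly informative} for controllability if every pair in $\Sigma_{\mathcal D}$ is controllable.
\end{definition}

\begin{problem}
Given consistent data, decide whether $\Sigma_{\mathcal D}$ contains a controllable pair, and construct one if it does.
\end{problem}

\section{Weak data informativity without priors}\label{sec:weak}

\subsection{The rank surplus of the data}

Define the \emph{deficiency} $d$, the data pencil $F$, and the \emph{surplus} $s$ by
\[
d:=n+m-\rank Z_p,\qquad F(\lambda):=\lambda X_p-X_f,\qquad s(\lambda):=\rank F(\lambda)-(n-d).
\]
Every $(A,B)\in\Sigma_{\mathcal D}$ satisfies
\begin{equation}\label{eq:factor}
F(\lambda)=[\lambda I-A,\,-B]\,Z_p.
\end{equation}
Write $Z_p^\perp=[C,D]$, where $C$ has $n$ columns and $D$ has $m$ columns. This matrix has rank $d$ and kernel $\im Z_p$.

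\begin{lemma}\label{lem:surplus}
For every $(A,B)\in\Sigma_{\mathcal D}$,
\begin{align}
\rank\begin{bmatrix}\lambda I-A&-B\\C&D\end{bmatrix}&=n+s(\lambda),&&\lambda\in\mathbb C,\label{eq:pencil}\\
\rank\bigl(D+C(\lambda I-A)^{-1}B\bigr)&=s(\lambda),&&\lambda\in\mathbb C\setminus\sigma(A).\label{eq:transfer}
\end{align}
Moreover, if $s$ is positive at one point, then it is positive at all but finitely many points.
\end{lemma}

\begin{proof}
The rank in \eqref{eq:pencil} equals the rank of the bottom block row plus the rank of the top block row restricted to the kernel of the bottom one. By \eqref{eq:factor}, this is $d+\rank F(\lambda)=n+s(\lambda)$. Taking the Schur complement of $\lambda I-A$ gives \eqref{eq:transfer}. Finally, a minor of $F$ that is nonzero at $\mu$ is a nonzero polynomial, so $s(\lambda)\ge s(\mu)$ for all but finitely many $\lambda$.
\end{proof}

\subsection{Weak data informativity via artificial samples}

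For consistent data, set $[A_0,B_0]:=X_fZ_p^\dagger$. This pair lies in $\Sigma_{\mathcal D}$, because $Z_pZ_p^\dagger Z_p=Z_p$. The equivalence of (i) and (iii) below is exactly \cite[Theorem~1]{source}, where $A_0,B_0,C,D$ are written $X_fZ_{p_1}^\dagger$, $X_fZ_{p_2}^\dagger$, $Z_{p_1}^\perp$, $Z_{p_2}^\perp$.

\begin{theorem}\label{thm:main}
For consistent data, the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] The data are weakly informative for controllability.
\item[\rm(ii)] $s(\lambda)\ge0$ for all $\lambda\in\mathbb C$, and either $d=0$ or $s(\mu)>0$ for some $\mu\in\mathbb C$.
\item[\rm(iii)] Both of the following hold:
\begin{enumerate}
\item[\rm(a)] either $Z_p^\perp=0$, or $D+C(\lambda I-A_0)^{-1}B_0\not\equiv0$;
\item[\rm(b)] $\rank\begin{bmatrix}\lambda I-A_0&-B_0\\C&D\end{bmatrix}\ge n$ for all $\lambda\in\mathbb C$.
\end{enumerate}
\end{enumerate}
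\end{theorem}

\begin{proof}
By Lemma~\ref{lem:surplus} applied to $(A_0,B_0)$, condition (a) says that $d=0$ or $s$ is positive somewhere, and (b) says that $s\ge0$. Thus (iii) restates (ii). We show that (ii) is necessary and sufficient for (i).

\smallskip
\textbf{Necessity:} Let $(A,B)\in\Sigma_{\mathcal D}$ be controllable. The Hautus test and \eqref{eq:pencil} give $s\ge0$. If $s\equiv0$, the transfer function in \eqref{eq:transfer} vanishes, and its expansion at infinity gives $D=0$ and $CA^kB=0$ for all $k\ge0$. The Kalman test then gives $C=0$, so $d=0$.

\smallskip
\textbf{Sufficiency:} We use induction on $d$. If $d=0$, then (ii) says that $\rank F(\lambda)=n$ for all $\lambda$. The pair in $\Sigma_{\mathcal D}$ is controllable by \eqref{eq:factor} and the Hautus test.

Let $d\ge1$, and fix $\mu$ with $s(\mu)>0$. By Lemma~\ref{lem:surplus}, the set
\[
\Lambda:=\{\lambda\in\mathbb C\mid s(\lambda)=0\}\cup\{\mu\}
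\]
is finite. Take any real vector $[x^T,u^T]^T\notin\im Z_p$, and choose $y\in\mathbb R^n$ such that
\begin{equation}\label{eq:avoid}
\lambda x-y\notin\im F(\lambda)\qquad\text{for every }\lambda\in\Lambda\text{ with }\rank F(\lambda)<n.
\end{equation}
Such a $y$ exists. For each of these finitely many $\lambda$, pick $v_\lambda\ne0$ with $v_\lambda^*F(\lambda)=0$. For $y=(t,t^2,\dots,t^n)^T$, each $v_\lambda^*(\lambda x-y)$ is a nonconstant polynomial in $t$, so all but finitely many real $t$ will do.

Append the sample $(x,u,y)$ to the data, and mark the new quantities with a prime. A linear map prescribed on $\im Z_p$ can be given any value at a vector outside $\im Z_p$. Hence
\[
\emptyset\ne\Sigma_{\mathcal D'}\subseteq\Sigma_{\mathcal D},\qquad d'=d-1,\qquad F'(\lambda)=[F(\lambda),\ \lambda x-y].
\]
Therefore $s'(\lambda)=s(\lambda)$ if the new column raises the rank of $F(\lambda)$, and $s'(\lambda)=s(\lambda)-1$ otherwise. We check (ii) for $\mathcal D'$.
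\begin{itemize}
\item If $s(\lambda)\ge1$, then $s'(\lambda)\ge0$. If $s(\lambda)=0$, then $\rank F(\lambda)=n-d<n$, so \eqref{eq:avoid} gives $s'(\lambda)=0$.
\item If $\rank F(\mu)<n$, then \eqref{eq:avoid} gives $s'(\mu)=s(\mu)>0$. If $\rank F(\mu)=n$, then $s'(\mu)=d'$, which is positive unless $d'=0$.
\end{itemize}
By induction, $\Sigma_{\mathcal D'}$ contains a controllable pair, and hence so does $\Sigma_{\mathcal D}$.
\end{proof}

\begin{remark}
Strong informativity for controllability is equivalent to $\rank F(\lambda)=n$ for all $\lambda\in\mathbb C$ \cite{informativity}. The two notions are thus decided by the same pencil. The weak one lowers the threshold from $n$ to $n-d$ and, when $d>0$, requires that the threshold be exceeded somewhere.
\end{remark}

\begin{remark}
Every real family $[A_0,B_0]+Y[C,D]$ with $Y$ free is a data-consistent set: take $\im Z_p=\ker[C,D]$ and $X_f=[A_0,B_0]Z_p$. Lemma~\ref{lem:surplus} uses $[C,D]$ only through this kernel. The argument therefore proves the whole case of \cite[Theorem~1]{CMstructural} on which \cite[Theorem~1]{source} rests. We do not claim a proof of the general theorem with several parameter blocks.
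\end{remark}

\begin{example}
Let $n=2$, $m=1$, and
\[
X_p=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad
U_p=\begin{bmatrix}0&1\end{bmatrix},\quad
X_f=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad\text{so that}\quad
F(\lambda)=\begin{bmatrix}\lambda-1&\lambda-1\\0&-1\end{bmatrix}.
\]
Here $d=1$, $s(1)=0$, and $s(\lambda)=1$ for $\lambda\ne1$, so (ii) holds. For $x=[0,1]^T$ and $u=0$, condition \eqref{eq:avoid} reads $y_1\ne0$. The enlarged data determine
\[
A=\begin{bmatrix}1&y_1\\0&y_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
and this pair is controllable exactly when $y_1\ne0$.
\end{example}

\section{Data informativity with priors}\label{sec:priors}

Nothing in this section is needed for Theorem~\ref{thm:main}. A \emph{single-affine prior} \cite{source} is a constraint
\begin{equation}\label{eq:prior}
S_\ell[A,B]S_r=Q
\end{equation}
with known real matrices $S_\ell,S_r,Q$. A pair in $\Sigma_{\mathcal D}$ that satisfies \eqref{eq:prior} is \emph{jointly consistent}. Weak and strong informativity under the prior mean that some, respectively every, jointly consistent pair is controllable. Let $E_n:=[I_n,0_{n\times m}]$.

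\subsection{Weak data informativity}

When $S_\ell=I_n$, the prior is itself a list of samples.

\begin{corollary}
Suppose that $S_\ell=I_n$ and that a jointly consistent pair exists. Let $\hat d:=n+m-\rank[Z_p,S_r]$. The data are weakly informative for controllability under \eqref{eq:prior} if and only if
\[
\rank[\lambda X_p-X_f,\ \lambda E_nS_r-Q]\ge n-\hat d\qquad\text{for all }\lambda\in\mathbb C,
\]
with strict inequality for some $\lambda$ when $\hat d>0$.
\end{corollary}

\begin{proof}
Joint consistency means $[A,B][Z_p,S_r]=[X_f,Q]$. Apply Theorem~\ref{thm:main} to this enlarged dataset.
\end{proof}

\subsection{Strong data informativity}

For general $S_\ell$, we use the following notation from \cite{source}:
\begin{gather*}
\Sigma_2:=Z_p^\perp S_r,\qquad M_0:=S_\ell^\dagger(Q-S_\ell X_fZ_p^\dagger S_r)\Sigma_2^\dagger,\qquad R:=\Sigma_2^\perp Z_p^\perp,\\
W:=I-R^\dagger R,\qquad \mathcal K_\lambda:=\{v\in\mathbb C^n\mid v^*F(\lambda)=0\},\\
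\mathcal L(v):=\bigl[(Z_p^\perp)^T\otimes(v^*S_{\ell\perp}),\ R^T\otimes v^*\bigr],\qquad
b(\lambda,v):=\bigl[v^*(\lambda E_n-M_0)Z_p^\perp\bigr]^T.
\end{gather*}
Here $\otimes$ is the Kronecker product. A subscript $\mathbb R$ means that the real part of a matrix is stacked on top of its imaginary part.

\begin{theorem}[{\cite[Theorem~4]{source}}]\label{thm:strong}
Suppose that a jointly consistent pair exists. The data are strongly informative for controllability under \eqref{eq:prior} if and only if
\begin{equation}\label{eq:exact}
\rank[\mathcal L_{\mathbb R}(v),\ b_{\mathbb R}(\lambda,v)]>\rank\mathcal L_{\mathbb R}(v)
\end{equation}
for all $\lambda\in\mathbb C$ and all $v\in\mathcal K_\lambda\setminus\{0\}$. It is sufficient that, for all $\lambda\in\mathbb C$,
\begin{enumerate}
\item $\rank[F(\lambda),\ S_{\ell\perp}]=\rank F(\lambda)$, and
\item $\rank[F(\lambda),\ (\lambda E_n-M_0)Z_p^\perp W]=n$.
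\end{enumerate}
If $S_\ell=I_n$, then Condition~2 by itself is necessary and sufficient.
\end{theorem}

The Appendix proves this theorem along the Hautus-test route of \cite{source}. A splitting of the identity into three projectors replaces the general solution of a two-sided matrix equation and shortens the last part of the argument.

\section{Conclusions}\label{sec:conclusions}

For consistent noise-free data, weak informativity for controllability is a condition on the rank surplus of $\lambda X_p-X_f$. If the condition holds and the data do not yet determine the system, the surplus vanishes at only finitely many points. One more sample can then be chosen that preserves the condition, and $d$ such samples determine a controllable system. This proves the criterion of \cite{source} without structural controllability theory. Weak informativity under noise, or under priors with general $S_\ell$, has not been treated here.

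\section*{Appendix: Proof of Theorem~\ref{thm:strong}}

Put $N:=S_{\ell\perp}$ and $\Pi:=\Sigma_2\Sigma_2^\dagger$. Since $\im\Sigma_2\subseteq\im Z_p^\perp$, we have $R=Z_p^\perp-\Pi$. Thus $Z_pZ_p^\dagger$, $\Pi$, and $R$ are orthogonal projectors with mutually orthogonal ranges and sum $I$. In particular, $W=I-R$ and $Z_p^\perp W=\Pi$.

If $\Theta=[A,B]$ is jointly consistent, then $Q-S_\ell X_fZ_p^\dagger S_r=S_\ell\Theta\Sigma_2$. Hence $M_0=(I-N)\Theta\Pi$, which gives $M_0Z_p^\perp=M_0$, $M_0R=0$, and
\[
\Theta=X_fZ_p^\dagger+M_0+N\Theta Z_p^\perp+(I-N)\Theta R.
\]
Adding a real matrix of the form $NY_1Z_p^\perp+Y_2R$ preserves joint consistency, because $Z_p^\perp Z_p$, $RZ_p$, $RS_r$, and $S_\ell N$ all vanish. So the jointly consistent systems are exactly
\[
\Theta=X_fZ_p^\dagger+M_0+NY_1Z_p^\perp+Y_2R,\qquad Y_1,Y_2\in\mathbb R^{n\times(n+m)}.
\]

By the Hautus test, $\Theta$ is uncontrollable if and only if $v^*(\lambda E_n-\Theta)=0$ for some $\lambda\in\mathbb C$ and $v\ne0$. Multiplying on the right by $Z_p$ and by $Z_p^\perp$ splits this equation into the equivalent pair of conditions $v\in\mathcal K_\lambda$ and
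\begin{equation}\label{eq:linear}
v^*NY_1Z_p^\perp+v^*Y_2R=v^*(\lambda E_n-M_0)Z_p^\perp.
\end{equation}
After vectorization, \eqref{eq:linear} has coefficient matrix $\mathcal L(v)$ and right-hand side $b(\lambda,v)$. It has no real solution exactly when \eqref{eq:exact} holds. This proves the first assertion.

\smallskip
\textbf{Sufficiency of Conditions 1--2:} Suppose that \eqref{eq:linear} holds with $v\in\mathcal K_\lambda\setminus\{0\}$. Condition~1 gives $v^*N=0$. Multiplying \eqref{eq:linear} by $W$ then gives $v^*(\lambda E_n-M_0)Z_p^\perp W=0$, contrary to Condition~2.

\smallskip
\textbf{Necessity when $S_\ell=I_n$:} Here $N=0$, so Condition~1 always holds. If Condition~2 fails, there are $\lambda\in\mathbb C$ and $v\ne0$ with
\begin{equation}\label{eq:fail}
v^*F(\lambda)=0,\qquad v^*(\lambda E_n-M_0)\Pi=0.
\end{equation}
For any such pair, the right-hand side of \eqref{eq:linear} equals $\lambda v^*E_nR$. It therefore suffices to find a real $Y_2$ with $v^*Y_2=\lambda v^*E_n$. As in \cite{informativity,source}, we look at the real and imaginary parts of $v$. If they are linearly independent, then $w\mapsto v^*w$ maps $\mathbb R^n$ onto $\mathbb C$, so $Y_2$ exists. Otherwise, rescale $v$ to be real. Taking real parts in \eqref{eq:fail} lets us replace $\lambda$ by $\operatorname{Re}\lambda$, and then $Y_2=\lambda E_n$ works. In both cases some jointly consistent pair is uncontrollable. \qed

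\begin{thebibliography}{99}

\bibitem{informativity}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, M.~K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, \emph{IEEE Transactions on Automatic Control} 65(11) (2020) 4753--4768.

\bibitem{source}
Y.~Zhang, W.~Xu, Y.~Feng, K.~Huang, K.~You, Weak and strong data informativity with structural priors for system analysis, arXiv:2610.38459 (2026).

\bibitem{CMstructural}
J.~P. Corfmat, A.~S. Morse, Structurally controllable and structurally canonical systems, \emph{IEEE Transactions on Automatic Control} 21(1) (1976) 129--131.

\bibitem{CMchannels}
J.~P. Corfmat, A.~S. Morse, Control of linear systems through specified input channels, \emph{SIAM Journal on Control and Optimization} 14(1) (1976) 163--175.

\bibitem{PAM}
J.~M. Potter, B.~D.~O. Anderson, A.~S. Morse, Single-channel control of a two-channel system, \emph{IEEE Transactions on Automatic Control} 24(3) (1979) 491--492.

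\bibitem{CabralSilva}
I.~Cabral, F.~C. Silva, Controllability indices of partially prescribed pairs of matrices, \emph{Portugaliae Mathematica} 52(2) (1995).

\bibitem{Loiseau}
J.-J. Loiseau, P.~Zagalak, S.~Mondi\'e, Some remarks on matrix pencil completion problems, \emph{Kybernetika} 40(6) (2004) 665--680.

\bibitem{Hautus77}
M.~L.~J. Hautus, A simple proof of Heymann's lemma, \emph{IEEE Transactions on Automatic Control} 22(5) (1977) 885--886.

\bibitem{online}
H.~J. van Waarde, Beyond persistent excitation: Online experiment design for data-driven modeling and control, arXiv:2102.11193 (2021).

\bibitem{Shakouri}
A.~Shakouri, H.~J. van Waarde, M.~K. Camlibel, Experiment design using prior knowledge on controllability and stabilizability, arXiv:2512.01876 (2025).

\bibitem{Hautus69}
M.~L.~J. Hautus, Controllability and observability conditions of linear autonomous systems, \emph{Indagationes Mathematicae} 31 (1969) 443--448.

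\end{thebibliography}
\end{document}
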